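# SANDWICH THEOREMS AND STABLE DUALITY IN HOMOGENEOUS PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and setting of the problem

The duality theory of homogeneous programs goes back to Eisenberg [6] and Schechter [18], whose constraints are given by a bilinear form. Nozawa [15] replaced this form by the support function of a convex process, which is superlinear in one variable and sublinear in the other. Here we make no convexity assumption on the kernels and ask two converse questions. Which kernels give duality? When is that duality due to a convex process?

Let $(X,Y)$ and $(W,Z)$ be separated dual pairs of real linear spaces, with their weak topologies. Let $P\subset X$ and $Q\subset W$ be nonzero closed convex cones; our $Q$ is the cone $Q^\circ$ of [15]. A *kernel* is a real valued function $K$ on $P\times Q$ with $K(ax,bw)=abK(x,w)$ for $a,b\ge0$. It is a *saddle kernel* if it is superadditive in $x$ and subadditive in $w$.

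We fix two kernels $\Phi$ and $\Psi$. Unless the contrary is stated, each $\Phi(x,\cdot)$ is lower semicontinuous and each $\Psi(\cdot,w)$ is upper semicontinuous. Let $f:P\to\mathbb R$ be sublinear and lower semicontinuous, and let $g:Q\to\mathbb R$ be superlinear and upper semicontinuous. The problems to be compared are

(HP) $\quad M=\inf\{f(x);\,x\in S\}$, where $S=\{x\in P;\ g(w)\le\Psi(x,w)\text{ for all }w\in Q\}$,

(DHP) $\quad M^*=\sup\{g(w);\,w\in S^*\}$, where $S^*=\{w\in Q;\ f(x)\ge\Phi(x,w)\text{ for all }x\in P\}$.

As usual $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. If $\Phi=\Psi$, then $M^*\le M$ is automatic, so the content of duality is the inequality $M\le M^*$. Allowing two kernels also covers approximate duality, where $\Phi$ is $\Psi$ minus an error term. We call the problems *regular* if

(1.1) $x\in P$, $f(x)\le0$ and $\Psi(x,w)\ge0$ for all $w\in Q$ imply $x=0$.

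This corresponds to conditions (3.5) and (4.3) of [15].

The pair $(\Phi,\Psi)$ is *stably dual* if $M\le M^*$ for all regular problems formed as follows: pass to closed convex subcones of $P$ and $Q$, add the same separately continuous bilinear form to $\Phi$ and $\Psi$, and choose any $f$ and $g$ on the subcones.

Both questions are answered by one family of inequalities. For a nonnegative $p\times q$ matrix $\pi$, let $I(\pi)$ denote the statement

$$
\sum_{i=1}^p\Phi\Big(x_i,\sum_j\pi_{ij}w_j\Big)\le\sum_{j=1}^q\Psi\Big(\sum_i\pi_{ij}x_i,\,w_j\Big)\quad\text{for all }x_i\in P,\ w_j\in Q .
$$

Its *order* is $\max(p,q)$. After the preparations of §2 we prove the following.

- Suppose that $P$ has a compact base and $Q$ is pointed. Then the pair is stably dual if and only if $I(\pi)$ holds for the rank one matrices of order at most $\min(\dim P,\dim Q)+1$ (§3). The necessity uses the bilinear perturbations, and we make no claim about duality without them.
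- For arbitrary $P$ and $Q$, the support function of a closed convex process can be inserted between $\Phi$ and $\Psi$ if and only if $I(\pi)$ holds for all $\pi$. The version for probability measures with finite first moments on separable Banach spaces extends Strassen's theorem from convex to concave-convex functions (§4).
- For Lipschitz functions on a product of two Euclidean balls of dimension $d\ge6$, the order needed to guarantee insertion within a small error $\varepsilon$ is $\varepsilon^{-\Theta(d)}$ (§5). Stable duality, in contrast, is decided at an order linear in $d$.

The sufficiency in §3 refines Fan's two-function minimax theorem [8] (see the survey [19]), and its proof uses Browder's coincidence argument [3]. In one variable the insertion problem was solved by Baron, Matkowski and Nikodem [1]; there, convex combinations of $d+1$ points suffice. The one-variable case of Theorem 3 is due to Strassen [20] and, in quantitative form, to Gozlan, Roberto, Samson and Tetali [10]. The validity of $I(\pi)$ for saddle functions underlies the bounds of Frauendorfer [9] and of Edirisinghe and Ziemba [5] in stochastic programming. Pęski [16] has a comparison theorem of similar shape for information structures. We know of no earlier form of the two-variable converses or of the estimate in §5.

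## 2. Preliminaries on saddle kernels

No semicontinuity is used in this section.

**Proposition 1.** *If $\Phi\le\Psi$, $\Phi$ is subadditive in $w$ and $\Psi$ is superadditive in $x$, then every $I(\pi)$ holds. Consequently every $I(\pi)$ holds for two kernels between which there is a saddle kernel.*

Proof. The left side is at most $\sum\pi_{ij}\Phi(x_i,w_j)$, and the right side is at least $\sum\pi_{ij}\Psi(x_i,w_j)$. For the second assertion apply this to the pair $(K,K)$, where $K$ is the saddle kernel. ∎

A *base* of $P$ is a set $C=\{x\in P;\,\langle x,e\rangle=1\}$, where $e\in Y$ is positive on $P\setminus\{0\}$. Suppose that $P$ and $Q$ have bases $C$ and $D$. Then kernels correspond to functions on $C\times D$, and saddle kernels correspond to functions concave in $x$ and convex in $w$. After normalization, the inequalities of order at most $n$ take the form

$$
\sum_i\alpha_i\Phi(x_i,\bar w_i)\le\sum_j\beta_j\Psi(\bar x_j,w_j),\qquad x_i\in C,\ w_j\in D. \tag{2.1}
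$$

Here $\pi$ has order at most $n$, total mass 1, row sums $\alpha_i>0$ and column sums $\beta_j>0$, and

$$
\bar w_i=\alpha_i^{-1}\sum_j\pi_{ij}w_j,\qquad \bar x_j=\beta_j^{-1}\sum_i\pi_{ij}x_i .
$$

The next construction rests on the familiar fact that concavification in one variable preserves convexity in the other (cf. [14]). Related interpolation conditions appear in [12].

**Proposition 2.** *Let $X$ and $W$ be normed spaces. Let $(x_i,\psi_i)_{i\in I}$ and $(w_j,\varphi_j)_{j\in J}$ be nonempty families, where $x_i\in X$, $w_j\in W$, and $\psi_i$, $\varphi_j$ are $L$-Lipschitz affine functions on $W$ and $X$ respectively. Assume that*

$$\psi_i(w_j)\le\varphi_j(x_i)\quad\text{for all }i,j .$$

*Then there is a concave-convex function $K$ on $X\times W$, $L$-Lipschitz in each variable, with $K(x_i,\cdot)\ge\psi_i$ and $K(\cdot,w_j)\le\varphi_j$ for all $i,j$.*

Proof. Let $\lambda$ range over the finitely supported probability vectors on $I$, and put

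$$
K(x,w)=\sup_\lambda\Big\{\sum\lambda_i\psi_i(w)-L\Big\|x-\sum\lambda_ix_i\Big\|\Big\}. \tag{2.2}
$$

At $w=w_j$ the expression in braces is at most $\varphi_j(\sum\lambda_ix_i)-L\|x-\sum\lambda_ix_i\|\le\varphi_j(x)$. Hence $K(\cdot,w_j)\le\varphi_j$, and $K$ is finite and $L$-Lipschitz in each variable. The expression is affine in $w$ and jointly concave in $(x,\lambda)$, so $K$ is concave-convex. Taking for $\lambda$ the unit mass at $i$ gives $K(x_i,\cdot)\ge\psi_i$. ∎

## 3. First sandwich theorem

By homogeneity, the inequalities $I(\pi)$ of rank one amount to

$$
\sum_{i=1}^p\Phi(x_i,w)\le\sum_{j=1}^q\Psi(x,w_j),\qquad x=\sum x_i,\quad w=\sum w_j . \tag{3.1}
$$

The dimension of a cone means that of its span, and all infinite dimensions are denoted by $\infty$.

**Lemma 1.** *Let $P$ and $Q$ be pointed. If (3.1) fails, then it fails, with no larger $p$ and $q$, for linearly independent $x_i$ and linearly independent $w_j$.*

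Proof. Discard the zero vectors. Neither family becomes empty, since both sides would then vanish. As $P$ is pointed, $\{\lambda\ge0;\ \sum\lambda_ix_i=x\}$ is a polytope. The function $\sum\lambda_i\Phi(x_i,w)$ attains its maximum at a vertex, and there the nonzero vectors $\lambda_ix_i$ are independent. Replace the $x_i$ by these vectors. Treat the $w_j$ in the same way, minimizing the right side. ∎

**Theorem 1.** *Assume that $P$ has a compact base and $Q$ is pointed, and let $r=\min(\dim P,\dim Q)$. The following conditions are equivalent:*

(3.2) *$(\Phi,\Psi)$ is stably dual.*

(3.3) *Inequality (3.1) holds whenever $p,q\le r+1$.*

*If $\dim P=\dim Q$, they are also equivalent to*

(3.4) *There are kernels $\Phi'$, superadditive in $x$, and $\Psi'$, subadditive in $w$, such that $\Phi\le\Phi'\le\Psi'\le\Psi$.*

*Moreover, every regular HP with $S\ne\emptyset$ has an optimal solution.*

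Proof. *(3.3) implies (3.2).* Inequality (3.1) is unaffected by adding a bilinear form or passing to subcones. We therefore keep the notation $\Phi,\Psi,P,Q$ for a given regular problem. If $r<\infty$, one of its cones has dimension at most $r$.

Let $e$ define the compact base. The set
$$C=\{(x,\sigma);\ x\in P,\ \sigma\ge0,\ \langle x,e\rangle+\sigma=1\}$$
is compact and convex, of dimension at most $\dim P$. For $t\in\mathbb R$, $c=(x,\sigma)\in C$ and $w\in Q$, put

$$
\begin{aligned}
F(c,w)&=\Phi(x,w)-\sigma g(w)-f(x)+t\sigma,\\
G(c,w)&=\Psi(x,w)-\sigma g(w)-f(x)+t\sigma .
\end{aligned}
$$

Then $F$ is lower semicontinuous in $w$, and $G$ is upper semicontinuous in $c$. Let $C_t$ be the compact set of all $c$ such that $G(c,\cdot)\ge0$. By homogeneity in $w$, the point $(x,\sigma)$ belongs to $C_t$ exactly when $\Psi(x,\cdot)\ge\sigma g$ and $f(x)\le t\sigma$. In that case (1.1) gives $\sigma>0$, so $x/\sigma\in S$ and $f(x/\sigma)\le t$. It thus suffices to show that $C_t\neq\emptyset$ for $t>M^*$.

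Suppose that $t>M^*$ and $C_t=\emptyset$. Finitely many open sets $\{G(\cdot,w_j)<0\}$ cover $C$. Let $D$ be the convex hull of these $w_j$. For each $w\in D$ there is $c\in C$ with $F(c,w)>0$. Indeed, if $w\notin S^*$, a suitable point $(x,0)$ will do, and if $w\in S^*$, then $g(w)<t$ and we take $(0,1)$. Hence finitely many open sets $\{F(c_i,\cdot)>0\}$, with $c_i=(x_i,\sigma_i)$, cover $D$.

Take continuous partitions of unity $(\beta_j)$ on $C$ and $(\alpha_i)$ on $D$ subordinate to these covers. They define maps $c\mapsto\sum\beta_j(c)w_j$ and $w\mapsto\sum\alpha_i(w)c_i$. Brouwer's theorem, applied to their composition on $D$, gives convex combinations

$$c=(x,\sigma)=\sum\alpha_ic_i,\qquad w=\sum\beta_jw_j$$

such that $F(c_i,w)>0$ and $G(c,w_j)<0$ for all terms with positive weight.

If $r<\infty$, both combinations can be given at most $r+1$ terms. Suppose that $\dim C\le r$. Using a fine triangulation of its affine hull, choose $(\beta_j)$ so that at most $r+1$ of these functions are nonzero at any point. After the fixed point is found, shorten the combination for $c$ by Carathéodory's theorem. If instead $\dim D\le r$, interchange the roles of the two sets.

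Now (3.3), the sublinearity of $f$ and the superlinearity of $g$ yield

$$
\begin{aligned}
0<\sum\alpha_iF(c_i,w)&\le\sum\Phi(\alpha_ix_i,w)-\sigma g(w)-f(x)+t\sigma\\
&\le\sum\Psi(x,\beta_jw_j)-\sigma\sum\beta_jg(w_j)-f(x)+t\sigma\\
&=\sum\beta_jG(c,w_j)<0 .
\end{aligned}
$$

This contradiction proves $M\le M^*$.

If $S\neq\emptyset$, the sets $C_t$ with $t>M$ are nonempty, compact and nested. A common point $(x,\sigma)$ gives the optimal solution $x/\sigma$. This last argument does not use (3.3).

*(3.2) implies (3.3).* Suppose that (3.1) fails with $p,q\le r+1$. By Lemma 1 we may assume that both families are independent.

If $p<q-1$, then $p<\dim P$. We may append a small vector of $P$ lying outside the span of the $x_i$, and the failure persists because each $\Psi(\cdot,w_j)$ is upper semicontinuous. If $q<p-1$, we enlarge the other family, using the lower semicontinuity of $\Phi(x_i,\cdot)$. So we may assume that $|p-q|\le1$.

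Let $n=\max(p,q)$. Put $x_n=0$ if $p<n$, and $w_n=0$ if $q<n$. For $\lambda,\mu\in\mathbb R^n_+$ define

$$\varphi(\lambda,\mu)=\Phi\Big(\sum\lambda_ix_i,\sum\mu_jw_j\Big),$$

and define $\psi$ from $\Psi$ in the same way. With $e_i$ the unit vectors and $\mathbf 1=\sum e_i$, we have $\sum_i\varphi(e_i,\mathbf1)>\sum_j\psi(\mathbf1,e_j)$. The row and column sums of a real matrix can be prescribed freely, provided that their totals agree. Hence there is a bilinear form $b_0$ such that

$$(\varphi+b_0)(e_i,\mathbf1)>0>(\psi+b_0)(\mathbf1,e_j)\quad\text{for all }i,j .$$

Put
$$b(\lambda,\mu)=b_0(\lambda,\mu)+N\Big(\sum\lambda_i\mu_i-\frac1n\sum\lambda_i\sum\mu_j\Big).$$
We claim that, for large $N$,

(3.5) for each nonzero $\lambda\ge0$ there is $j$ with $(\psi+b)(\lambda,e_j)<0$;

(3.6) for each nonzero $\mu\ge0$ there is $i$ with $(\varphi+b)(e_i,\mu)>0$.

To prove (3.5), normalize $\sum\lambda_i=n$ and choose $j$ with $\lambda_j$ least. Then $\lambda_j\le1$ and
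$$(\psi+b)(\lambda,e_j)=(\psi+b_0)(\lambda,e_j)+N(\lambda_j-1).$$
By upper semicontinuity, the first term on the right is negative in a neighborhood of $\mathbf1$ and bounded above on the whole simplex. Outside that neighborhood $\lambda_j-1$ is bounded above by a negative constant. This proves (3.5). For (3.6), choose $i$ with $\mu_i$ greatest and argue symmetrically.

We now use the subcones generated by $x_1,\dots,x_p$ and by $w_1,\dots,w_q$. By independence there is a continuous bilinear form $B$ of finite rank with $B(x_i,w_j)=b(e_i,e_j)$ for $i\le p$ and $j\le q$. Add it to both kernels, and choose linear $f$ and $g$ as follows.

If $p=q$, take $f=0$ and $g(w_j)=1$. By (3.5) the problem is regular and $S=\emptyset$. By (3.6), $S^*=\{0\}$. Thus $M=+\infty$ and $M^*=0$.

If $p=q-1$, take $f=0$ and $g(w_j)=-b(e_n,e_j)$. Then (3.5) with $\lambda_n=0$ gives regularity, and with $\lambda_n=1$ it gives $S=\emptyset$. For nonzero $w\in S^*$ the index in (3.6) must be $n$, so $g(w)<0$. Again $M=+\infty$ and $M^*=0$.

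If $q=p-1$, take $g=0$ and $f(x_i)=-b(e_i,e_n)$. For nonzero $x\in S$ the index in (3.5) must be $n$, so $f(x)>0$. Hence the problem is regular and $M=0$. From (3.6) with $\mu_n=1$ we get $S^*=\emptyset$, so $M^*=-\infty$.

In each case (3.2) fails.

*Condition (3.4).* It clearly implies (3.1) for all $p$ and $q$. Conversely, if $\dim P=\dim Q$, then (3.3) and Lemma 1 give (3.1) for all $p$ and $q$. The kernels

$$\Phi'(x,w)=\sup_{\sum x_i=x}\sum\Phi(x_i,w),\qquad\Psi'(x,w)=\inf_{\sum w_j=w}\sum\Psi(x,w_j)$$

then satisfy (3.4). ∎

The cases $(p,q)=(2,1)$ and $(1,2)$ show that stable duality forces the convexity hypothesis of [15].

**Corollary 1.** *Under the assumptions of Theorem 1, let $\Phi=\Psi$. The pair is stably dual if and only if $\Psi$ is a saddle kernel.*

## 4. Second sandwich theorem

A closed convex process $A$ from $X$ to $Z$ is a set-valued mapping whose graph is a closed convex cone. As in [15] and [17], we put
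$$A^*w=\{y\in Y;\ \langle x,y\rangle\ge\langle z,w\rangle\text{ whenever }z\in Ax\}.$$

**Theorem 2.** *The following conditions are equivalent:*

(4.1) *$I(\pi)$ holds for every nonnegative matrix $\pi$.*

(4.2) *There is a saddle kernel $K$ with $\Phi\le K\le\Psi$.*

(4.3) *There is a closed convex process $A$ with domain $P$ such that, on $P\times Q$,*
$$\Phi(x,w)\le\sup_{z\in Ax}\langle z,w\rangle\le\inf_{y\in A^*w}\langle x,y\rangle\le\Psi(x,w).$$

*The equivalence of (4.1) and (4.2) does not require the semicontinuity of $\Phi$ and $\Psi$.*

Proof. Proposition 1 shows that (4.2) implies (4.1).

Assume (4.1), and let $E=\{(x_i,w_i);\,i\le n\}$ be a finite subset of $P\times Q$. We look for linear functionals $z_i$ on the span of the $w_j$, and $y_j$ on the span of the $x_i$, such that for all $i,j$

$$
\langle z_i,w_j\rangle\le\langle x_i,y_j\rangle,\qquad
\langle z_i,w_i\rangle\ge\Phi(x_i,w_i),\qquad
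\langle x_j,y_j\rangle\le\Psi(x_j,w_j).
$$

If this finite system had no solution, Farkas' lemma would give $\pi_{ij},a_i,b_j\ge0$ with

$$
\sum_j\pi_{ij}w_j=a_iw_i,\qquad\sum_i\pi_{ij}x_i=b_jx_j,\qquad
\sum a_i\Phi(x_i,w_i)>\sum b_j\Psi(x_j,w_j).
$$

This contradicts $I(\pi)$. So a solution exists, and for $(x,w)\in E$ we put

$$K_E(x,w)=\sup\Big\{\sum\lambda_i\langle z_i,w\rangle;\ \lambda\ge0,\ \sum\lambda_ix_i=x\Big\}.$$

Then $\langle z_j,w_j\rangle\le K_E(x_j,w_j)\le\langle x_j,y_j\rangle$, so $\Phi\le K_E\le\Psi$ on $E$. The formula also shows that $K_E$ satisfies each of the relations

$$
\begin{gathered}
K(ax,bw)=abK(x,w)\quad(a,b>0),\\
K(x+x',w)\ge K(x,w)+K(x',w),\qquad K(x,w+w')\le K(x,w)+K(x,w')
\end{gathered}
$$

whenever the points involved lie in $E$. Each relation defines a closed subset of the compact space $\prod_{P\times Q}[\Phi(x,w),\Psi(x,w)]$, and we have shown that these subsets have the finite intersection property. A common point is the kernel required in (4.2).

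Assume (4.2). The set
$$\{(x,z)\in P\times Z;\ \langle z,\cdot\rangle\le K(x,\cdot)\text{ on }Q\}$$
is a convex cone. Let its closure be the graph of $A$, and put $K_A(x,w)=\sup_{z\in Ax}\langle z,w\rangle$. The upper semicontinuity of $\Psi(\cdot,w)$ gives $K_A\le\Psi$.

The lower semicontinuous hull of $K(x,\cdot)$ majorizes $\Phi(x,\cdot)$. It is therefore a proper sublinear function, and so equals the supremum of its continuous linear minorants. These belong to $Ax$. Hence $A$ has domain $P$ and $K_A\ge\Phi$.

In the same way, $A^*w$ consists of the continuous linear majorants of the superlinear function $K_A(\cdot,w)$. Their infimum is its upper semicontinuous hull, which is at most $\Psi(\cdot,w)$. This proves (4.3). Conversely, (4.3) gives (4.2) with $K=K_A$. ∎

Together the two theorems give a quantitative form of Corollary 1, with a constant independent of the dimension.

**Corollary 2.** *Let $P$ and $Q$ be as in Theorem 1, with $\dim P=\dim Q$. Let $\Psi$ be upper semicontinuous in $x$ and lower semicontinuous in $w$, and let $H$ be a separately continuous bilinear form, nonnegative on $P\times Q$. If $(\Psi-H,\Psi)$ is stably dual, then there is a saddle kernel $K$ with $\Psi-2H\le K\le\Psi$.*

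Proof. By (3.4), $\Psi-H\le\Phi'\le\Psi'\le\Psi$, and hence $\Psi'-H\le\Phi'$. The kernel $\Psi'-H$ is subadditive in $w$, and $\Phi'$ is superadditive in $x$. By Proposition 1 and Theorem 2 there is a saddle kernel between them. It satisfies the required bounds. ∎

The factor 2 cannot be lowered. In particular, stable duality does not imply (4.2).

EXAMPLE. Let $P=Q=\mathbb R^3_+$, with the standard triangle as base. Let $e_i$ be its vertices and $m_i$ the midpoint of the side opposite to $e_i$. Put $s_i=(e_i,m_i)$ and $t_i=(m_i,e_i)$. For $0<\varepsilon<1/4$, define $\Psi=u-v$ on the product of the triangles, where

$$
u=\sum_i\big(1-\varepsilon^{-1}\|\cdot-s_i\|_\infty\big)^+,\qquad
v=\sum_i\big(1-\varepsilon^{-1}\|\cdot-t_i\|_\infty\big)^+ .
$$

The concave envelope of $u$ in $x$ vanishes unless $\|w-m_i\|_\infty<\varepsilon$ for some $i$. In that case it is at most $\min\{1,x^{(i)}/(1-\varepsilon)\}$, where $x^{(i)}$ is the $i$-th coordinate. The symmetric statement holds for the concave envelope of $v$ in $w$. If both envelopes are positive, all coordinates of $x$ and $w$ are at most $\frac12+\varepsilon$. So their sum never exceeds $\delta=(1+2\varepsilon)/(1-\varepsilon)$. By Theorem 1, $(\Psi-\delta,\Psi)$ is stably dual.

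On the other hand, (2.1) with $\pi_{ij}=1/6$ for $i\ne j$ and $\pi_{ii}=0$ gives $\sum K(s_i)\le\sum K(t_i)$ for every concave-convex $K$. Thus $\Psi-c\delta\le K\le\Psi$ forces $c\ge2/\delta$, and $\delta\to1$ as $\varepsilon\to0$.

We turn to measures. For the rest of this section $X$ and $W$ are separable Banach spaces with their norm topologies, and $T=X\times W$ has the norm $\|x\|+\|w\|$. Let $\mathcal K$ be the set of 1-Lipschitz concave-convex functions on $T$. We regard a coupling $\pi$ of two probability measures on $T$ as the law of a pair of random points $s=(x_s,w_s)$ and $t=(x_t,w_t)$, and put

$$\Gamma(\pi)=\mathbb E\,\|w_s-\mathbb E(w_t\,|\,s)\|+\mathbb E\,\|\mathbb E(x_s\,|\,t)-x_t\| .$$

**Theorem 3.** *Let $\mu$ and $\nu$ be Borel probability measures on $T$ with finite first moments. Then*

$$\sup_{K\in\mathcal K}\Big(\int K\,d\mu-\int K\,d\nu\Big)=\min_\pi\Gamma(\pi),$$

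*where $\pi$ ranges over the couplings under which $s$ has law $\mu$ and $t$ has law $\nu$.*

Proof. For $K\in\mathcal K$, two applications of the conditional Jensen inequality give

$$\mathbb E\,K\big(x_s,\mathbb E(w_t|s)\big)\le\mathbb E\,K(x_s,w_t)\le\mathbb E\,K\big(\mathbb E(x_s|t),w_t\big).$$

Since $K$ is 1-Lipschitz, $\mathbb E K(s)-\mathbb E K(t)\le\Gamma(\pi)$.

For the reverse inequality we combine a minimax theorem with Kantorovich duality, as was done for martingale couplings in [2]. Consider the convex set of functions

$$c(s,t)=\langle z(s),w_s-w_t\rangle+\langle x_s-x_t,y(t)\rangle,$$

where $z$ and $y$ are norm continuous maps of $T$ into the unit balls of $W^*$ and $X^*$.

For $h\in L^1(\mu;W)$ we have $\int\|h\|\,d\mu=\sup_z\int\langle z,h\rangle\,d\mu$. Indeed, this follows from the Hahn–Banach theorem and Urysohn's lemma when $h$ is constant on each of finitely many disjoint compact sets and zero elsewhere, and such $h$ are dense. The same holds in $L^1(\nu;X)$. Therefore $\Gamma(\pi)=\sup_c\int c\,d\pi$.

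The couplings form a weakly compact convex set. Each map $\pi\mapsto\int c\,d\pi$ is continuous on it, because $|c(s,t)|\le\|s\|+\|t\|$ and the marginals are fixed. So $\Gamma$ attains its minimum, and by Fan's minimax theorem [7] this minimum equals $\sup_c\min_\pi\int c\,d\pi$.

Let $\gamma<\min\Gamma$, and choose $c$ with $\min_\pi\int c\,d\pi>\gamma$. Kantorovich duality [21; Theorem 5.10], applied to the nonnegative continuous cost $c+\|s\|+\|t\|$, gives continuous integrable functions $u$ and $v$ such that

$$u(s)-v(t)\le c(s,t)\ \text{ for all }s,t\in T,\qquad\int u\,d\mu-\int v\,d\nu>\gamma .$$

Put
$$\psi_s(w)=u(s)+\langle z(s),w-w_s\rangle,\qquad\varphi_t(x)=v(t)+\langle x-x_t,y(t)\rangle .$$
The pointwise inequality says exactly that $\psi_s(w_t)\le\varphi_t(x_s)$. Proposition 2 gives $K\in\mathcal K$ with $u\le K\le v$. Hence $\int K\,d\mu-\int K\,d\nu>\gamma$. ∎

**Corollary 3.** *For $\mu$ and $\nu$ as in Theorem 3, the inequality $\int K\,d\mu\le\int K\,d\nu$ holds for all Lipschitz concave-convex $K$ if and only if there is a coupling with*

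$$\mathbb E(w_t\,|\,s)=w_s\quad\text{and}\quad\mathbb E(x_s\,|\,t)=x_t .$$

For $X=\{0\}$ this is Strassen's theorem on the convex order.

REMARK. Let the spaces be finite dimensional, with polyhedral norms. By separability, the function (2.2) is the increasing limit of a sequence of functions of the same form with finite index sets. Each of these is the optimal value of a linear program whose right-hand side is affine in $x$ and whose cost is affine in $w$. So it suffices to test such value functions in Corollary 3. Thus every comparison of two distributions that is valid for all these programs comes from one use of Jensen's inequality in each variable, as in the bounds of [5] and [9].

## 5. The order of the inequalities

Let $\mathbb B_d$ be the closed Euclidean unit ball of $\mathbb R^d$, regarded as the base of a cone in $\mathbb R^{d+1}$. We give $\mathbb B_d\times\mathbb B_d$ the distance $\|x-x'\|+\|w-w'\|$. Let $n(d,\varepsilon)$ be the least $n$ with the following property: whenever two 1-Lipschitz functions $\Phi,\Psi$ on $\mathbb B_d\times\mathbb B_d$ satisfy all inequalities (2.1) of order at most $n$, there is a concave-convex $K$ with $\Phi-\varepsilon\le K\le\Psi+\varepsilon$.

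To estimate this number from below we need a large set in which any three points can be separated from the others.

**Lemma 2.** *There is an absolute constant $c_1$ with the following property. For integers $l\ge1$ and $m\ge2^{18}$, the ball $\mathbb B_{6l}$ contains a finite set of at least $m^{l/18}$ points such that, given three of them and three numbers in $[-36,36]$, some $c_1m^8$-Lipschitz affine function takes these values at the three points and is nonpositive at all the others.*

Proof. Consider words of length $l$ over the alphabet $\{1/m,2/m,\dots,1\}$. At most $2^lm^{8l/9}$ words agree with a given word in $l/9$ or more places. So a maximal set of words, any two of which agree in fewer than $l/9$ places, has at least $2^{-l}m^{l/9}\ge m^{l/18}$ elements. To each word $(\tau_k)$ of such a set assign the point

$$(6l)^{-1/2}\,(\tau_k,\tau_k^2,\dots,\tau_k^6)_{k\le l}\in\mathbb B_{6l}.$$

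Fix three of the words, and let $G$ be the set of places at which their letters are pairwise distinct. Then $|G|>2l/3$. For $k\in G$, let $\theta_1,\theta_2,\theta_3$ be the three letters, and let $q_k$ be the polynomial of degree at most 2 that takes the prescribed values there. Lagrange's formula gives $|q_k|\le108m^2$ on $[0,1]$. The polynomial

$$h_k(\tau)=q_k(\tau)-144m^8\prod_{i=1}^3(\tau-\theta_i)^2$$

takes the prescribed values at the $\theta_i$ and is at most $-36$ at every other letter. Its degree is 6 and its coefficients are $O(m^8)$.

The mean $|G|^{-1}\sum_{k\in G}h_k(\tau_k)$ is an affine function of the assigned point. Its gradient has norm $O(|G|^{-1}\sqrt{l}\sqrt{|G|}\,m^8)=O(m^8)$, and it has the required values at the three words. Any other word of the set agrees with one of the three in fewer than $l/3<|G|/2$ places altogether. The corresponding terms are at most $36$ and the remaining terms are at most $-36$, so the mean is nonpositive. ∎

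**Theorem 4.** *There are absolute constants $c,\varepsilon_0>0$ such that, for $d\ge6$ and $0<\varepsilon\le\varepsilon_0$,*

$$\varepsilon^{-cd}\le n(d,\varepsilon)\le(13/\varepsilon)^{2d}.$$

Proof. *Upper bound.* Let $\varepsilon\le1$, and divide $\mathbb B_d$ into at most $(13/\varepsilon)^d$ cells of diameter at most $\varepsilon/3$. Consider an inequality (2.1) of arbitrary order. Merge rows when their points $x_i$ lie in the same cell and their means $\bar w_i$ lie in the same cell. Merge columns by the corresponding rule. Represent each merged row or column by one of its original points. The new matrix has order at most $(13/\varepsilon)^{2d}$.

The mean of a merged row is within $\varepsilon/3$ of a weighted average of its original means $\bar w_i$, and hence within $2\varepsilon/3$ of each of them. Thus each point $(x_i,\bar w_i)$ moves by at most $\varepsilon$, and the same is true of $(\bar x_j,w_j)$. The merged inequality for $(\Phi,\Psi)$ therefore implies the original inequality for $(\Phi-\varepsilon,\Psi+\varepsilon)$. Theorem 2 gives $K$.

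*Lower bound.* We use an expander to separate local from global solvability, a device familiar from metric embedding theory (cf. [4]). Put

$$l=\lfloor d/6\rfloor,\qquad m=\lfloor(2c_1\varepsilon)^{-1/8}\rfloor,\qquad L=c_1m^8 .$$

Then $l\ge d/12$ and $1/L\ge2\varepsilon$. If $\varepsilon_0$ is small, we also have $m\ge\max(2^{72},\varepsilon^{-1/9})$. Choose $N=3\cdot2^k$ with $\frac12m^{l/18}<N\le m^{l/18}$, and take distinct points $a_1,\dots,a_N\in\mathbb B_{6l}\subset\mathbb B_d$ from Lemma 2.

By [13], successive 2-lifts of $K_{3,3}$ give a simple 3-regular bipartite graph with $N$ vertices on each side and second largest eigenvalue at most $2\sqrt2$. By the spectral bound for edge expansion [11; §4], every set $U$ of at most $N$ vertices is joined to its complement by at least $\frac12(3-2\sqrt2)|U|\ge|U|/12$ edges.

Number each side from 1 to $N$, and write $i\sim j$ when the left vertex $i$ is adjacent to the right vertex $j$. Put

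$$
s_i=\Big(a_i,\ \tfrac13\sum_{j:\,i\sim j}a_j\Big),\qquad t_j=\Big(\tfrac13\sum_{i:\,i\sim j}a_i,\ a_j\Big),
$$

$$
\Phi=\frac1L-\operatorname{dist}(\cdot,\{s_i\}),\qquad\Psi=-\frac1L+\operatorname{dist}(\cdot,\{t_j\}).
$$

Inequality (2.1) for the normalized incidence matrix of the two sides gives $\sum K(s_i)\le\sum K(t_j)$ for every concave-convex $K$. So $\Phi-\varepsilon\le K\le\Psi+\varepsilon$ would imply $1/L\le\varepsilon$, which is false.

We show that $\Phi$ and $\Psi$ nevertheless satisfy every inequality (2.1) of order at most $N/2$. For each point at which $\Phi$ is evaluated choose a nearest $s_i$, and for each point at which $\Psi$ is evaluated choose a nearest $t_j$. The corresponding left and right vertices form a set $U$ with $|U|\le N$.

Give each vertex of $U$ a supply of 3, give each edge capacity 36 in either direction, and let the vertices outside $U$ be sinks. The edges leaving any $U'\subset U$ have total capacity at least $3|U'|$. By the max-flow min-cut theorem the whole supply can be carried. Let $\kappa_{ij}\in[-36,36]$ be the signed flow from $i$ to $j$. Its mean over the three edges at a vertex of $U$ is $1$ for a left vertex and $-1$ for a right vertex.

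Lemma 2 provides $L$-Lipschitz affine functions $\psi_i$ and $\varphi_j$ with

$$
\psi_i(a_j)=\kappa_{ij}=\varphi_j(a_i)\ \text{ if }i\sim j,\qquad\psi_i(a_j)\le0\le\varphi_j(a_i)\ \text{ otherwise}.
$$

By Proposition 2 there is an $L$-Lipschitz concave-convex function $K$ with $K(s_i)\ge1$ for the left vertices of $U$ and $K(t_j)\le-1$ for the right vertices of $U$. Hence $\Phi\le K/L$ at the points occurring on the left of (2.1), and $K/L\le\Psi$ at those occurring on the right. Since $(K/L,K/L)$ satisfies (2.1), so does $(\Phi,\Psi)$.

It follows that

$$n(d,\varepsilon)>N/2>\tfrac14m^{l/18}\ge m^{l/36}\ge\varepsilon^{-d/4000}.\qquad∎$$

In particular, for fixed $d\ge6$ no bound on the order is possible in (4.1), although by Theorem 1 the rank one inequalities of order at most $d+2$ decide stable duality. We have not determined the best constant in the exponent of Theorem 4.

## References

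[1] K. Baron, J. Matkowski and K. Nikodem: *A sandwich with convexity*, Math. Pannon. **5** (1994), 139–144.

[2] M. Beiglböck, P. Henry-Labordère and F. Penkner: *Model-independent bounds for option prices: a mass transport approach*, Finance Stoch. **17** (2013), 477–501.

[3] F.E. Browder: *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. **177** (1968), 283–301.

[4] M. Charikar, K. Makarychev and Y. Makarychev: *Local global tradeoffs in metric embeddings*, SIAM J. Comput. **39** (2010), 2487–2512.

[5] N.C.P. Edirisinghe and W.T. Ziemba: *Bounding the expectation of a saddle function with application to stochastic programming*, Math. Oper. Res. **19** (1994), 314–340.

[6] E. Eisenberg: *Duality in homogeneous programming*, Proc. Amer. Math. Soc. **12** (1961), 783–787.

[7] K. Fan: *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A. **39** (1953), 42–47.

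[8] K. Fan: *Sur un théorème minimax*, C. R. Acad. Sci. Paris **259** (1964), 3925–3928.

[9] K. Frauendorfer: Stochastic two-stage programming, Springer, Berlin, 1992.

[10] N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali: *Kantorovich duality for general transport costs and applications*, J. Funct. Anal. **273** (2017), 3327–3405.

[11] S. Hoory, N. Linial and A. Wigderson: *Expander graphs and their applications*, Bull. Amer. Math. Soc. **43** (2006), 439–561.

[12] V.O. Krivchenko, A.V. Gasnikov and D.A. Kovalev: *Convex-concave interpolation and application of PEP to the bilinear-coupled saddle point problem*, Russ. J. Nonlinear Dyn. **20** (2024).

[13] A.W. Marcus, D.A. Spielman and N. Srivastava: *Interlacing families I: Bipartite Ramanujan graphs of all degrees*, Ann. of Math. **182** (2015), 307–325.

[14] J.-F. Mertens and S. Zamir: *The value of two-person zero-sum repeated games with lack of information on both sides*, Internat. J. Game Theory **1** (1971), 39–64.

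[15] R. Nozawa: *Duality in generalized homogeneous programming*, Osaka J. Math. **20** (1983), 899–910.

[16] M. Pęski: *Comparison of information structures in zero-sum games*, Games Econom. Behav. **62** (2008), 732–735.

[17] R.T. Rockafellar: Convex analysis, Princeton Univ. Press, Princeton, 1970.

[18] M. Schechter: *Sufficient conditions for duality in homogeneous programming*, J. Optimization Theory Appl. **23** (1977), 389–400.

[19] S. Simons: *Minimax theorems and their proofs*, in Minimax and applications, Kluwer, Dordrecht, 1995, 1–23.

[20] V. Strassen: *The existence of probability measures with given marginals*, Ann. Math. Statist. **36** (1965), 423–439.

[21] C. Villani: Optimal transport, old and new, Springer, Berlin, 2009.
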